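# Sharp Regret for Risk Measure Agnostic Bandits with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of $K$-armed bandits whose objective is a Wasserstein-Lipschitz risk measure and whose rewards have a bounded $p$-th moment, $1<p\le2$. Lee et al. [1] gave an upper bound of order $(K\ln n)^{1-1/p}n^{1/p}$ and a lower bound without the logarithm. We prove that, up to universal constants, the answer is

$$
\Big(K\min\Big\{\frac1{2-p},\ \ln\frac{en}{K}\Big\}\Big)^{1-1/p}n^{1/p}.
$$

Thus the logarithm can be removed for every $p<2$, whereas at $p=2$ one fixed risk measure forces regret $\sqrt{Kn\ln(en/K)}$. For convex risk measures, shortfall risks and certainty equivalents, the rate is $K^{1-1/p}n^{1/p}$, including at $p=2$. The upper bounds come from an anytime algorithm that also improves the gap-dependent bound of [1]. It attains the exact Lai–Robbins constant outside a countable set of optimal risk values. The minimax rate extends to Pareto regret, with no dependence on the number of risks.

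## 1 Introduction

In a risk-aware bandit problem, an action is judged by a functional of its whole distribution. Lee et al. [1] treat all functionals that are Lipschitz in the 1-Wasserstein distance, assuming only a bounded $p$-th moment. Their main results are regret bounds for the DistLCB algorithm and its multi-risk version [1, Theorems 6.5 and 6.7].

Three gaps remain in that theory. The worst-case upper and lower bounds differ by $(\ln n)^{1-1/p}$. The gap-dependent bound has the right order but an unspecified constant. Finally, the lower bounds cover only spectral and distortion risks, and their extension is posed as an open problem [1, Remark 6.4].

Experience with the mean suggests that the logarithm is an artifact of the algorithm. This is only partly true. Under a second moment bound, about $\ln(n/K)$ scales of the tail can be equally uncertain, and a Lipschitz risk measure can depend on all of them together. Our contributions are as follows.

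- We find the minimax regret over Lipschitz risk measures, uniformly in $p$, $K$ and $n$ (Theorems 6.3 and 6.5).
- We give an anytime algorithm that has this worst-case regret, a sharper finite-time gap-dependent bound, and the Lai–Robbins constant, all at once (Theorem 6.5).
- We prove matching bounds for each of the five families of risk measures listed in [1], including the two left open there (Theorem 6.2).
- We show that a clipped empirical distribution attains the optimal Wasserstein rate (Theorem 4.2). This answers the question about truncation in the conclusion of [1].

## 2 Related Work

For the mean, heavy-tailed bandits were analyzed by Bubeck et al. [2]. The worst-case logarithm was removed in [3, 4], and the exact asymptotic constant was attained in [5]. Bhatt et al. [6] and Lee et al. [1] allow general risk measures, at the cost of logarithmic factors. Chang [7] obtains the exact constant for continuous risk functionals of sub-Gaussian laws with bounded density, and leaves heavy tails open. Table 1 compares these results.

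| Reference | Risk type | Tails | Worst-case regret divided by $K^{1-1/p}n^{1/p}$ | Exact $\ln n$ constant |
|---|---|---|---|---|
| [3, 4] | Mean | Heavy | Bounded | No |
| [5] | Mean | Heavy | – | Yes |
| [7] | Continuous | Light | – | Yes |
| [6] | Lipschitz in a seminorm | Heavy | Polylogarithmic | No |
| [1] | $W_1$-Lipschitz | Heavy | $O((\ln n)^{1-1/p})$ | No |
| This paper | $W_1$-Lipschitz | Heavy | $\Theta(\min\{\frac1{2-p},\ln\frac{en}K\}^{1-1/p})$ | Yes (Remark 6.6) |
| This paper | Families in Lemma 3.3 | Heavy | $\Theta(1)$ | Yes (Remark 6.6) |

*Table 1: Regret guarantees for heavy-tailed and risk-aware bandits.*

Several earlier ideas enter our proofs.

- **Exploration.** The confidence levels build on MOSS [8] and on Lattimore's use of the other arms' sample counts [9]. The refined gap-dependent logarithm has the form introduced in [10]. Garivier et al. [11] combined a minimax index with a KL index for bounded means, and our discretization is related to that of [7].
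- **Estimation.** It is classical that finite variance does not give the empirical measure a root-$n$ Wasserstein rate [12]. Our treatment of convex risks follows Kusuoka's representation [13], which was used for estimation in [14].
- **Lower bounds.** Nemirovski showed that rough functionals of high-dimensional parameters can be hard to estimate; see [15]. We produce this effect in the tail of a scalar distribution, using the coset coding idea of Ozarow and Wyner [16].

## 3 Preliminaries

### 3.1 Risk-Aware Bandits with Heavy-Tailed Rewards

Fix $p\in(1,2]$ and $\nu_p>0$, and write

$$
\alpha=1-1/p,\qquad \sigma=\nu_p^{1/p},\qquad \mathcal H=\Big\{\mu:\int|x|^p\,d\mu\le\nu_p\Big\}.
$$

There are $K\ge2$ arms with laws $\mu_a\in\mathcal H$. Let $T_a(n)$ count the pulls of arm $a$ in $n\ge K$ rounds. For a risk measure $\rho$, to be minimized, set

$$
\rho_*=\min_a\rho(\mu_a),\qquad \Delta_a=\rho(\mu_a)-\rho_*,\qquad \mathcal R_n=\sum_a\Delta_a\,\mathbb ET_a(n).
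$$

As in [1], the learner knows $p$, $\nu_p$, $\rho$ and its Lipschitz constant. The constants $c,C>0$ are universal, and $C_p$ depends only on $p$. We write $\ln_+x=\max\{\ln x,0\}$.

### 3.2 Lipschitz and Regular Risk Measures

A risk measure is a real functional on laws with finite mean. It is **$\kappa$-Lipschitz** if $|\rho(\mu)-\rho(\mu')|\le\kappa W_1(\mu,\mu')$, where

$$
W_1(\mu,\mu')=\int|F_\mu-F_{\mu'}|\,dx=\sup_{\phi\text{ 1-Lipschitz}}\int\phi\,d(\mu-\mu').
$$

We also use the smaller stop-loss distance $S(\mu,\mu')=\sup_z|\int(x-z)_+\,d(\mu-\mu')|$.

**Definition 3.1 (Regularity).** A risk measure is $\kappa$-regular if, for every $\mu$, there is a 1-Lipschitz function $\phi_\mu$ such that for all $\mu'$,

$$
|\rho(\mu')-\rho(\mu)|\le\kappa\max\Big\{S(\mu,\mu'),\ \Big|\int\phi_\mu\,d(\mu'-\mu)\Big|\Big\}.
$$

**Definition 3.2 (Tail sensitivity).** A risk measure is $\gamma$-tail-sensitive, for $\gamma>0$, if $\rho((1-\pi)\delta_0+\pi\delta_B)-\rho(\delta_0)\ge\gamma\pi B$ for all $\pi\in(0,1]$ and $B>0$.

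Regularity implies the Lipschitz property. All five families in [1, Appendix C] are regular and tail-sensitive.

**Lemma 3.3.**

1. A $\kappa$-Lipschitz risk measure that is monotone and convex on random variables is $\kappa$-regular. If also $\rho(X+z)=\rho(X)+z$, it is 1-tail-sensitive. In particular, CVaR and spectral risks with bounded increasing spectrum have both properties. So do concave Lipschitz distortion risks.
2. Let $l$ have difference quotients in $[l_0,l_1]\subset(0,\infty)$. The shortfall risk $\inf\{z:\mathbb El(X-z)\le\eta\}$ and the certainty equivalent $l^{-1}(\mathbb El(X))$ are $(l_1/l_0)$-regular and $(l_0/l_1)$-tail-sensitive.

The proof is in Appendix A. For $m\ge1$, define the **effective dimension**

$$
d_p(m)=\min\{1/(2-p),\ \ln(em)\},\qquad\text{with }1/0=\infty.
$$

Throughout, $d=d_p$ when $\rho$ is assumed $\kappa$-Lipschitz, and $d\equiv1$ when it is assumed $\kappa$-regular. In both cases $d$ is nondecreasing, and

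$$
1\le d(m)\le\ln(em),\qquad d(s)\le d(m)+\ln_+(s/m).\tag{1}
$$

### 3.3 Multi-Risk Bandit Problems

For risks $\rho_1,\dots,\rho_r$, the Pareto gap [17], written for minimization, and the Pareto regret are

$$
\Delta_a^{\rm P}=\max_b\min_j\big(\rho_j(\mu_a)-\rho_j(\mu_b)\big),\qquad \mathcal R_n^{\rm P}=\sum_a\Delta_a^{\rm P}\,\mathbb ET_a(n).
$$

## 4 Clipped Empirical Distributions for Heavy Tails

**Definition 4.1.** Let $\operatorname{clip}_B(x)=\max\{-B,\min\{x,B\}\}$. Given $s$ observations and $\lambda\ge1$, let $\hat\mu_{s,\lambda}$ be the empirical law of the observations clipped at $B=\sigma(s/\lambda)^{1/p}$.

**Theorem 4.2 (Deviation inequality).** Let the observations be i.i.d. from $\mu\in\mathcal H$. For $\lambda\ge d(s)$ and $y\ge0$,

$$
\mathbb P\Big(|\rho(\hat\mu_{s,\lambda})-\rho(\mu)|>\kappa\sigma\big[16(\lambda/s)^\alpha+y\big]\Big)\le\exp(-\lambda-ys^\alpha/4).
$$

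When $\lambda\ge d_p(s)$, the same inequality holds with $\kappa W_1(\hat\mu_{s,\lambda},\mu)$ in place of the risk error.

The proof is in Appendix B.

**Remark 4.3 (Comparison with earlier deviation bounds).** With probability at least $1-\delta$, the choice $\lambda=d_p(s)+\ln(1/\delta)$ gives

$$
W_1(\hat\mu_{s,\lambda},\mu)\le16\sigma\Big(\frac{d_p(s)+\ln(1/\delta)}s\Big)^{\alpha}.
$$

The analysis of truncation in [1, Appendix I] gives only the exponent $\alpha/2$.

The term $d_p$ cannot be dropped. At $p=2$, Appendix C.3 shows that every estimator has $W_1$ error at least $c\sigma\sqrt{\ln(es)/s}$ with probability at least $5/12$, for some $\mu\in\mathcal H$. Consequently, the logarithm-free bound of [1, Corollary 4.5] does not hold at that endpoint. Our proofs do not use it.

## 5 Distributional Bandits with Ranked Batches

We describe the algorithm in units where $\kappa=\sigma=1$. In general, divide observations by $\sigma$ and risk values by $\kappa\sigma$.

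### 5.1 Rank-DistLCB

Each arm is sampled in consecutive batches of sizes $1,2,4,\dots$. A batch is *opened* at its first pull. The $i$-th batch of size $s$ to be opened, counting over all arms, has label $(s,i)$ and *rank* $i\le K$.

An arm that has opened a batch of size $s$ has been pulled at least $s$ times. Hence, among the batches opened by round $t$,

$$
\text{every label satisfies } is\le t,\quad\text{and the sizes of arm }a\text{'s batches sum to at most }2T_a(t).\tag{2}
$$

Suppose the latest batch of arm $a$ is complete and has label $(s,i)$. In round $t$, set

$$
k=\Big\lfloor\log_2\frac t{is}\Big\rfloor,\qquad \lambda=d(s)+2k,\qquad \beta_{s,k}=16(\lambda/s)^\alpha,\qquad \mathrm{LCB}_a(t)=\rho(\hat\mu_{s,\lambda})-\beta_{s,k}.
$$

Here $\hat\mu_{s,\lambda}$ uses only the observations of that batch.

**Algorithm (Rank-DistLCB).** Pull each arm once. In every later round:

1. Determine the active arms. Without screening, all arms are active.
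2. If an active arm has an unfinished batch, pull that arm.
3. Otherwise, open the next batch of the active arm with the smallest LCB.

Ties are broken by arm number. An arm that reaches a sample size before its competitors receives a wider confidence interval. Its rank is fixed before the batch is observed, which is essential to the analysis.

### 5.2 Optional KL Screening

Screening is needed only for the exact asymptotic constant. For $N\ge1$, let $g_N=\lceil N^{1/4}\rceil$ and

$$
\Gamma_N(x)=\lfloor g_N\operatorname{clip}_{g_N}(x)\rfloor/g_N .
$$

Write $\Gamma_N\mu$ for the image of $\mu$ under this rounding. Let $\bar\mu_{a,N}$ be the empirical law of the first $N$ rewards of arm $a$. With $N=T_a(t-1)$ and $f(t)=\ln(Kt\ln^2(et))$, define

$$
\mathcal C_a(t)=\big\{\mu\in\mathcal H:\ N\,\mathrm{KL}(\Gamma_N\bar\mu_{a,N}\|\Gamma_N\mu)\le f(t)+(2g_N^2+3)\ln(N+1)\big\}.\tag{3}
$$

Arm $a$ is active if $\inf_{\mathcal C_a(t)}\rho\le\min_b\sup_{\mathcal C_b(t)}\rho$. If some set is empty, all arms are active. At least one arm is active in either case.

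## 6 Regret Analysis

### 6.1 Lower Bounds

Define $I_a(x)=\inf\{\mathrm{KL}(\mu_a\|\mu):\mu\in\mathcal H,\ \rho(\mu)\le x\}$, and let $I_a(x-)$ be its left limit. A policy is *consistent* if $\mathcal R_n=o(n^\epsilon)$ for every $\epsilon>0$ on every instance. We first record the classical change-of-measure bound [18] in this setting.

**Proposition 6.1.** Every consistent policy satisfies

$$
\liminf_{n\to\infty}\frac{\mathcal R_n}{\ln n}\ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{I_a(\rho_*-)}.
$$

**Theorem 6.2 (Lower bounds for tail-sensitive risks).** Let $\rho$ be $\kappa$-Lipschitz and $\gamma$-tail-sensitive.

1. Every policy has $\mathcal R_n\ge\gamma\sigma K^{\alpha}n^{1/p}/120$ on some instance.
2. There are two-armed instances with arbitrarily small gap $\Delta$ on which every consistent policy satisfies
$$
\liminf_{n\to\infty}\frac{\mathcal R_n}{\ln n}\ge\frac{(\gamma\sigma/2)^{p/(p-1)}}{2\ln(2\kappa/\gamma)}\,\Delta^{-1/(p-1)}.
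$$

**Theorem 6.3 (Minimax lower bound for Lipschitz risks).** For each $p$ and $\nu_p$, there is a monotone 2-Lipschitz risk measure, satisfying $\rho(X+z)=\rho(X)+z$, with the following property. For all $n\ge K\ge2$, every policy has

$$
\mathcal R_n\ge c\,\sigma\,\big(Kd_p(n/K)\big)^{\alpha}n^{1/p}
$$

on some instance.

*Proof sketch.* We encode a binary word in about $d_p(n/K)$ tail scales, with one bit per scale. The word lies in an error-correcting code, so different words give laws far apart in $W_1$. A Lipschitz risk can therefore depend on a parity of the word. With $O(n/K)$ observations, only a small fraction of the bits is revealed, and these bits are independent of that parity.

Full proofs of all three statements are in Appendix C.

**Remark 6.4 (Comparison with earlier lower bounds).** By Lemma 3.3, Theorem 6.2 extends both lower bounds of [1] to shortfall risks and certainty equivalents. Some sensitivity condition is necessary, since a constant functional has zero regret. At $p=2$, Theorem 6.3 exceeds the lower bound of [1] by an unbounded factor. Its risk measure depends on neither $n$ nor $K$.

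### 6.2 Optimality of Rank-DistLCB

**Theorem 6.5 (Main theorem).** Let $\rho$ be $\kappa$-Lipschitz and $d=d_p$, or let $\rho$ be $\kappa$-regular and $d\equiv1$. Put $u_a=(2\kappa\sigma/\Delta_a)^{p/(p-1)}$. With or without screening, Rank-DistLCB satisfies the following for every instance and every $n\ge K$.

*Gap-independent bound:*

$$
\mathcal R_n\le C\kappa\sigma\,\big(Kd(n/K)\big)^{1-1/p}\,n^{1/p}.\tag{4}
$$

*Gap-dependent bound:*

$$
\mathcal R_n\le C_p\sum_{a:\Delta_a>0}\kappa^{\frac p{p-1}}\Big(\frac{\nu_p}{\Delta_a}\Big)^{\frac1{p-1}}\Big[d(\min\{u_a,n\})+\ln_+\frac n{u_a}\Big].\tag{5}
$$

*Asymptotic bound, with screening:*

$$
\limsup_{n\to\infty}\frac{\mathcal R_n}{\ln n}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{I_a(\rho_*)}.\tag{6}
$$

The proof is in Appendix D.

**Remark 6.6 (Sharpness and comparison with DistLCB).**

- Bound (4) matches Theorem 6.3 up to a universal factor, after multiplying the risk measure there by $\kappa/2$. For each family in Lemma 3.3, it matches Theorem 6.2 up to a factor $C\kappa/\gamma$.
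- The bracket in (5) never exceeds $\ln(en)$. Thus (4) and (5) imply both rates in [1, Theorem 6.5], including at $p=2$.
- Bound (6) equals the lower bound in Proposition 6.1 whenever the functions $I_a$ are left-continuous at $\rho_*$. They are monotone, so for given suboptimal laws this excludes at most countably many values of $\rho_*$.

### 6.3 Regret Bounds for Multiple Risks

**Corollary 6.7.** Let $\rho_1,\dots,\rho_r$ be $\kappa$-Lipschitz.

1. Run Rank-DistLCB on any convex combination of the $\rho_j$, or on $\max_j(\rho_j-z_j)$ for fixed $z\in\mathbb R^r$. Then $\mathcal R_n^{\rm P}$ obeys (4) with $d=d_p$. For every $r$, this is the minimax order over such risk vectors. If all the risks are monotone and convex, one may take $d\equiv1$.
2. Alternatively, after pulling each arm once, use all observations of each arm, $\lambda=4\ln(et)$, and the width $16\kappa\sigma(\lambda/T_a(t-1))^\alpha$ in every coordinate. Pull any arm whose LCB vector is not strictly dominated, for example uniformly as in [1]. Then
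$$
\mathcal R_n^{\rm P}\le C_p\sum_{a:\Delta_a^{\rm P}>0}\kappa^{\frac p{p-1}}(\nu_p/\Delta_a^{\rm P})^{\frac1{p-1}}\ln(en).
$$

The proof is in Appendix E. Both bounds are free of $r$, whereas [1, Theorem 6.7] contains $\ln(Krn)$. The reduction of Pareto regret to a scalar objective in part 1 is known [19].

## 7 Conclusion

The worst-case cost of a Lipschitz risk objective is governed by the number $d_p(n/K)$ of tail scales that can be uncertain together. This number stays bounded for each $p<2$ and grows logarithmically at $p=2$. Regular risk measures avoid the cost entirely.

The results are theoretical, and the risk measure in Theorem 6.3 is constructed for the lower bound. Bounds (4) and (5) require only evaluations of $\rho$. Bound (6) requires optimizing $\rho$ over the sets (3), and we make no claim that this is efficient for arbitrary $\rho$.

## References

[1] K. Lee, D. Kim, T. Cho, C. Kim, Y. Ko, S. Han, S. Ju, D. Lee, S. Lim. Pareto optimal risk measure agnostic distributional bandits with heavy-tail rewards. *NeurIPS*, 2025.

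[2] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.

[3] L. Wei, V. Srivastava. Minimax policy for heavy-tailed bandits. arXiv:2007.10493.

[4] J. Huang, Y. Dai, L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. *ICML*, 2022.

[5] S. Agrawal, S. Juneja, W. Koolen. Regret minimization in heavy-tailed bandits. *COLT*, 2021.

[6] S. Bhatt, G. Fang, P. Li. Piecewise stationary bandits under risk criteria. *AISTATS*, 2023.

[7] J. Q. L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191.

[8] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[9] T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 2018.

[10] P. Auer, R. Ortner. UCB revisited. *Period. Math. Hungar.*, 2010.

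[11] A. Garivier, H. Hadiji, P. Ménard, G. Stoltz. KL-UCB-Switch. *JMLR*, 2022.

[12] S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. AMS*, 2019.

[13] S. Kusuoka. On law invariant coherent risk measures. *Adv. Math. Econ.*, 2001.

[14] D. Bartl, L. Tangpi. Non-asymptotic convergence rates for the plug-in estimation of risk measures. arXiv:2003.10479.

[15] V. Koltchinskii, M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.

[16] L. Ozarow, A. Wyner. Wire-tap channel II. *AT&T Bell Lab. Tech. J.*, 1984.

[17] M. Drugan, A. Nowé. Designing multi-objective multi-armed bandits algorithms: A study. *IJCNN*, 2013.

[18] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next. *Math. Oper. Res.*, 2019.

[19] M. Xu, D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. *ICML*, 2023.

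[20] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

[21] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

## A Proof of Lemma 3.3

**Part 1.** View $\rho$ as a convex Lipschitz function on $L^1(0,1)$, and let $Q,Q'$ be the quantile functions of $\mu,\mu'$. At $Q$ there is a subgradient $\xi$. Monotonicity and the Lipschitz bound give $0\le\xi\le\kappa$.

Write $\xi=\xi^*(U)$, with $\xi^*$ nondecreasing and $U$ uniform. Apply the subgradient inequality to $Q'(U)$, and use the rearrangement inequality $\int\xi Q\le\int\xi^*Q$. This gives

$$
\rho(\mu')-\rho(\mu)\ge\int_0^1\xi^*(Q'-Q).\tag{7}
$$

The superlevel sets of $\xi^*$ are intervals ending at 1. Hence

$$
\rho(\mu)-\rho(\mu')\le\kappa\sup_{0<v<1}\Big|\int_v^1(Q-Q')\Big|\le\kappa S(\mu,\mu').
$$

The last step uses the Rockafellar–Uryasev formula $\int_v^1Q=\min_z\{(1-v)z+\int(x-z)_+d\mu\}$. Exchanging the two laws proves regularity.

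If $\rho(X+z)=\rho(X)+z$, then $\int\xi^*=1$. Taking $\mu=\delta_0$ in (7) and using Chebyshev's inequality for monotone functions gives $\rho(\mu')-\rho(\delta_0)\ge\int Q'$. This proves tail sensitivity.

The distortion risk $\int_0^\infty g(1-F(x))\,dx$, with $g$ concave and increasing, $g(0)=0$ and $g(1)=1$, is a spectral risk of $X_+$. It is therefore monotone and convex. It is 1-tail-sensitive because $g(\pi)\ge\pi$.

**Part 2.** The function $z\mapsto\int l(x-z)\,d\mu'$ decreases at a rate between $l_0$ and $l_1$. For the shortfall risk, it follows that

$$
|\rho(\mu')-\rho(\mu)|\le l_0^{-1}\Big|\int l(x-\rho(\mu))\,d(\mu'-\mu)\Big|.
$$

For the certainty equivalent, the same bound holds with integrand $l(x)$. Dividing the integrand by $l_1$ gives $\phi_\mu$.

Passing from $\delta_0$ to $(1-\pi)\delta_0+\pi\delta_B$ increases the relevant expectation by at least $l_0\pi B$. The risk therefore increases by at least $l_0\pi B/l_1$. ∎

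## B Proof of Theorem 4.2

Take $\kappa=\sigma=1$ and put $b=(\lambda/s)^\alpha$. If $\lambda>s$, then $B<1$ and $W_1(\hat\mu_{s,\lambda},\mu)\le2\le16b$. We may thus assume $B\ge1$.

Let $Y_i=\operatorname{clip}_B(X_i)$. The moment bound and the choice of $B$ give

$$
\mathbb E|X-Y|\le B^{1-p}=b,\qquad \frac{\mathbb EY^2}s\le\frac{B^{2-p}}s=\frac{b^2}\lambda,\qquad \frac Bs=\frac b\lambda.\tag{8}
$$

In the Lipschitz case, let $\Phi$ contain all 1-Lipschitz functions. In the regular case, let it contain $\phi_\mu$ and the functions $(x-z)_+$. Subtract constants so that every function vanishes at zero, and set

$$
D=\sup_{\phi\in\Phi}\Big|\frac1s\sum_i\phi(Y_i)-\mathbb E\phi(Y)\Big|.
$$

The error in the theorem is at most $D+b$. We first show that $\mathbb ED\le5b$.

**Lipschitz case.** Put $G(x)=\mathbb P(|X|\ge x)$. The CDF formula for $W_1$ and the binomial variance give $\mathbb ED\le2s^{-1/2}\int_0^B\sqrt G$. By Cauchy–Schwarz,

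$$
\int_1^B\sqrt G\le\Big(\int_1^Bx^{p-1}G\Big)^{1/2}\Big(\int_1^Bx^{1-p}\Big)^{1/2}\le\sqrt{B^{2-p}d_p(s)}.
$$

Indeed, the first integral is at most $1/p$. The second is at most $B^{2-p}\min\{1/(2-p),\ln B\}$, and $B\le s$. The interval $[0,1]$ contributes at most 1. Thus $\mathbb ED\le4\sqrt{B^{2-p}d_p(s)/s}\le4b$.

**Regular case.** Each normalized stop-loss function has the form $xw(x)$, where $w$ is nondecreasing with values in $[0,1]$. Order the $Y_i$ increasingly and introduce independent signs $\epsilon_i$. Summation by parts gives

$$
\Big|\sum_i\epsilon_iY_iw(Y_i)\Big|\le\max_j\Big|\sum_{i\ge j}\epsilon_iY_i\Big|.
$$

By Doob's $L^2$ inequality, the right side has conditional expectation at most $2(\sum_iY_i^2)^{1/2}$. Symmetrization bounds the stop-loss contribution to $\mathbb ED$ by $4\sqrt{\mathbb EY^2/s}$. The function $\phi_\mu$ contributes at most $\sqrt{\mathbb EY^2/s}$. Hence $\mathbb ED\le5b$.

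**Concentration.** We use the following consequence of Bousquet's inequality [20]. Suppose $D$ is the supremum of the absolute empirical means of a separable class of centered functions, bounded by $U$ and with variances at most $v$. Then, with probability at least $1-e^{-x}$,

$$
D\le2\mathbb ED+\sqrt{2vx/s}+4Ux/(3s).
$$

Take $U=2B$ and $v=B^{2-p}$. By (8) and $\sqrt{2z}\le1+z/2$, on this event $D+b\le b(12+4x/\lambda)$. Choose $x=\lambda+ys^\alpha/4$ and use $b/\lambda\le s^{-\alpha}$. ∎

## C Proofs of the Lower Bounds

We take $\sigma=1$ throughout.

### C.1 From Testing to Regret

**Lemma C.1.** Let $\Pi_0,\Pi_1$ be finitely supported priors on $\mathcal H$. Suppose $\rho\le v$ on the support of $\Pi_0$ and $\rho\ge v+\Delta$ on that of $\Pi_1$. If an integer $M\ge2n/K$ satisfies

$$
\mathrm{TV}\Big(\int\mu^{\otimes M}d\Pi_0,\int\mu^{\otimes M}d\Pi_1\Big)\le1/6,
$$

then every policy has $\mathcal R_n\ge n\Delta/24$ on some instance.

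*Proof.* Draw all arm laws independently from $\Pi_1$. Some arm $a$ has $\mathbb ET_a(n)\le n/K$. By Markov's inequality, $E=\{T_a(n)\le3n/(2K)\}$ has probability at least $1/3$.

This event depends on the rewards of $a$ only through the first $M$. If the law of $a$ is drawn from $\Pi_0$ instead, $E$ therefore has probability at least $1/6$. On $E$, the other arms receive at least $n/4$ pulls, each costing at least $\Delta$. ∎

### C.2 Proofs of Proposition 6.1 and Theorem 6.2

Replace a suboptimal $\mu_a$ by $\mu\in\mathcal H$ with $\rho(\mu)<\rho_*$, and denote the new expectation by $\mathbb E'$. The chain rule and data processing [18] give

$$
\mathbb ET_a(n)\,\mathrm{KL}(\mu_a\|\mu)\ge\Big(1-\frac{\mathbb ET_a(n)}n\Big)\ln\frac n{n-\mathbb E'T_a(n)}-\ln2.
$$

By consistency, the right side is at least $(1-o(1))\ln n$. Optimizing over $\mu$ and summing over arms proves Proposition 6.1.

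For Theorem 6.2, fix $\pi\in(0,1)$ and put $B=\pi^{-1/p}$. The laws $P_x=(1-x)\delta_0+x\delta_B$ belong to $\mathcal H$ for $0\le x\le\pi$.

For part 1, take $M=\lceil2n/K\rceil\le3n/K$ and $\pi=1/(6M)$. The $M$-fold products of $P_0$ and $P_\pi$ have total variation at most $1/6$. Their risk gap is at least $\gamma\pi^\alpha\ge\gamma(K/n)^\alpha/5$. Apply Lemma C.1.

For part 2, let $\theta=\gamma/(2\kappa)\le1/2$ and use the arms $P_{\theta\pi}$ and $P_\pi$. We have

$$
\gamma xB\le\rho(P_x)-\rho(P_0)\le\kappa xB.
$$

Thus the gap lies in $[\gamma\pi^\alpha/2,\kappa\pi^\alpha]$, and $\rho(P_{\theta^2\pi})<\rho(P_{\theta\pi})$. Moreover,

$$
\mathrm{KL}(P_\pi\|P_{\theta^2\pi})\le2\pi\ln(1/\theta)\le2(2\Delta/\gamma)^{1/\alpha}\ln(1/\theta).
$$

Proposition 6.1 completes the proof. ∎

### C.3 Proof of Theorem 6.3

If $p\le3/2$, then $d_p\le2$ and Theorem 6.2 applied to the mean suffices. Assume $p>3/2$. For each integer $i\ge1$, carry out Steps 1–3 with

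$$
M=4^{i+1},\qquad L=\min\{i,\lfloor1/(2-p)\rfloor\}.
$$

**Step 1: a hidden parity.** Let $V\le2^{0.47L}$ be the size of a Hamming ball of radius $L/10$ in $\mathbb F_2^L$. Choose a maximal linear subspace $\mathcal W$ whose nonzero words have weight greater than $L/10$.

By maximality, the balls around $\mathcal W$ cover $\mathbb F_2^L$. Hence $|\mathcal W^\perp|=2^L/|\mathcal W|\le V$. Since $V^2<2^L$, some word $w$ is at distance greater than $L/10$ from $\mathcal W^\perp$. For $e\in\{0,1\}$, put

$$
\mathcal W_e=\{\omega\in\mathcal W:\langle w,\omega\rangle=e\}.
$$

Let $R$ be a set of at most $L/10$ coordinates. The word $w$ is not the sum of a word in $\mathcal W^\perp$ and a word supported on $R$. By duality, some word of $\mathcal W_1$ vanishes on $R$. Adding it is a bijection from $\mathcal W_0$ to $\mathcal W_1$ that preserves the coordinates in $R$. Therefore

$$
\omega_R\text{ has the same law for uniform }\omega\in\mathcal W_0\text{ and uniform }\omega\in\mathcal W_1.\tag{9}
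$$

**Step 2: encoding words in the tail.** For $1\le j\le L$, set

$$
q_j=4^j/M,\qquad x_j=2^{-j-1}(M/(4L))^{1/p},\qquad \epsilon_j=2^{-j}/100 .
$$

Define a symmetric law $\mu_{i,\omega}$ as follows. Draw scale $j$ with probability $q_j$, and scale 0 with the remaining probability, which is at least $2/3$.

- On scale 0, set $|X|=y_i:=2^{-i/3}/2$.
- On scale $j\ge1$, set $|X|=2x_j$ with probability $1/2+\omega_j\epsilon_j$, and $|X|=x_j$ otherwise.

Give $X$ an independent uniform sign. Since $j(2-p)\le1$,

$$
\mathbb E|X|^p\le\frac12+\frac1{4L}\sum_{j=1}^L2^{j(2-p)}\le1 .
$$

Changing bit $j$ changes the CDF of $|X|$ by $q_j\epsilon_j$ on $[x_j,2x_j)$ and nowhere else. These intervals are disjoint. Each differing bit therefore contributes $q_j\epsilon_jx_j=(4L/M)^\alpha/(800L)$ to $W_1$. Distinct codewords give laws at distance at least

$$
\Delta^{(i)}=(L/4^i)^\alpha/8000 .
$$

**Step 3: indistinguishability.** Condition on the scales of $M$ observations, and let $N_j$ count those on scale $j$. Their magnitudes have one of two joint laws, $P_{j,0}$ or $P_{j,1}$, according to $\omega_j$. The divergence per observation is at most $4\epsilon_j^2$, so Pinsker's inequality gives

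$$
\theta_j:=\mathrm{TV}(P_{j,0},P_{j,1})\le\epsilon_j\sqrt{2N_j}.
$$

Decompose $P_{j,e}=(1-\theta_j)P_j^\circ+\theta_jP'_{j,e}$, where $P_j^\circ$ is common to both laws. Generate the sample by choosing the second component with probability $\theta_j$, independently for each $j$. Let $R$ be the set of scales where this happens.

The scales and $R$ are independent of $\omega$. Given them, the sample depends on $\omega$ only through $\omega_R$. Furthermore,

$$
\mathbb E|R|\le\sum_j\epsilon_j\sqrt{2Mq_j}=\sqrt2L/100,\qquad\text{so}\qquad\mathbb P(|R|>L/10)<1/6 .
$$

Let $\Pi_{i,e}$ be uniform on $\{\mu_{i,\omega}:\omega\in\mathcal W_e\}$. By (9), the two $M$-sample mixtures have total variation at most $1/6$.

**Step 4: one risk measure for all $i$.** Consider laws with different indices $i,i'$. Under any coupling, their magnitudes equal $(y_i,y_{i'})$ with probability at least $1/3$. Their distance is therefore at least

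$$
|y_i-y_{i'}|/3\ge2^{-i/3}/30\ge\Delta^{(i)}.
$$

The last inequality uses $\alpha\ge1/3$ and $L\le2^i$.

Let $\psi(\mu)$ be the $W_1$ distance from $\mu$ to $\bigcup_i\operatorname{supp}\Pi_{i,0}$. This function is 1-Lipschitz. It vanishes on $\operatorname{supp}\Pi_{i,0}$ and is at least $\Delta^{(i)}$ on $\operatorname{supp}\Pi_{i,1}$. Define

$$
\rho(X)=\mathbb EX+\tfrac12\psi\big(\operatorname{law}(X-\mathbb EX)\big).
$$

Replacing $X$ by $X'$ changes the second term by at most $\mathbb E|X-X'|$. Thus $\rho$ is monotone and 2-Lipschitz, and clearly $\rho(X+z)=\rho(X)+z$. All the constructed laws are centered, so $\rho$ separates $\Pi_{i,0}$ from $\Pi_{i,1}$ by $\Delta^{(i)}/2$.

**Step 5: choosing $i$.** Put $m=n/K$ and take the least $i\ge1$ with $4^{i+1}\ge2m$. Then $4^i\le4m$ and $\ln(em)\le4i$. Hence $L\ge d_p(m)/4$, and

$$
\Delta^{(i)}\ge(d_p(m)/m)^\alpha/32000 .
$$

Lemma C.1 proves the theorem. ∎

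For the claim in Remark 4.3, choose $i$ in the same way with $m=s$. Given any estimator $\hat\mu$, test the two priors by comparing $\psi(\hat\mu)$ with $\Delta^{(i)}/2$. The two error probabilities sum to at least $5/6$, and either error implies $W_1(\hat\mu,\mu)\ge\Delta^{(i)}/2$.

## D Proof of Theorem 6.5

Take $\kappa=\sigma=1$, so that $\Delta_a\le2$. Assume some arm is suboptimal, and let $\Delta_{\min}$ be the smallest positive gap. Sums over $s$ range over powers of two. A batch is *bad* if its arm is suboptimal.

### D.1 A Regret Decomposition

Generate all reward sequences in advance. For a batch $(s,i)$ belonging to arm $a$, define

$$
Z_{s,i,k}=\big(|\rho(\hat\mu_{s,d(s)+2k})-\rho(\mu_a)|-\beta_{s,k}\big)_+ .
$$

Given the history $\mathcal F$ just before the batch is opened, its arm and rank are fixed and its rewards are i.i.d. Theorem 4.2 yields, for $y\ge0$,

$$
\mathbb P(Z_{s,i,k}>y\mid\mathcal F)\le e^{-2k-ys^\alpha/4},\qquad \mathbb E[(Z_{s,i,k}-y)_+\mid\mathcal F]\le4s^{-\alpha}e^{-2k-ys^\alpha/4}.\tag{10}
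$$

Let $i^*(s)$ be the rank of the first batch of size $s$ opened by an optimal arm, if there is one. Put $Z^*_{s,k}=Z_{s,i^*(s),k}$. This batch is identified before its rewards are seen, so (10) applies with $i^*(s)$ measurable with respect to $\mathcal F$. The $i^*(s)-1$ earlier batches of size $s$ are all bad.

With screening, let $G_t$ be the event that $\mu_a$ satisfies the inequality in (3) for every $a$ and every $N\ge1$. Without screening, let $G_t$ be the whole sample space.

On an alphabet of size $A$, the empirical law satisfies $\mathbb P(N\,\mathrm{KL}(\hat P_N\|P)>x)\le(N+1)^Ae^{-x}$ [21, Theorem 11.2.1]. Taking $A=2g_N^2+1$ and summing over $a$ and $N$ gives

$$
\mathbb P(G_t^c)\le\frac1{t\ln^2(et)}.\tag{11}
$$

The events $G_t$ increase with $t$, and on $G_t$ every optimal arm is active.

Suppose $G_t$ holds and a suboptimal arm $a$, with latest batch $(s,i)$, opens a batch in round $t>K$. By step 2 of the algorithm, all batches of optimal arms are complete. Let $s^*$ be the largest of their sizes. Then $(s^*,i^*(s^*))$ is the latest batch of an active optimal arm. Comparing the two LCBs gives

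$$
\Delta_a\le2\beta_{s,k}+Z_{s,i,k}+Z^*_{s^*,k^*},\qquad k=\Big\lfloor\log_2\frac t{is}\Big\rfloor,\quad k^*=\Big\lfloor\log_2\frac t{i^*(s^*)s^*}\Big\rfloor.\tag{12}
$$

**Lemma D.1.** Put $h(s,i)=s^{1/p}\big(d(s)+\ln\frac n{is}\big)^\alpha$. There is a universal constant $C_0$ such that

$$
\mathcal R_n\le C_0\,\mathbb E\sum_{\text{bad }(s,i)}h(s,i)+C_0\sum_{s\le n}s^{1/p}e^{-\Delta_{\min}s^\alpha/8},\tag{13}
$$

where the first sum is over batches opened by round $n$.

*Proof.* Charge the full regret of each batch when it is opened. Each initial bad batch costs at most $2\le2h(1,i)$.

By (2), the batches opened in rounds $[2^j,2^{j+1})$ have total size at most $2^{j+2}$. By (11), the batches opened when $G_t$ fails therefore cost at most $\sum_j2^{j+3}\mathbb P(G^c_{2^j})\le C$ in expectation. The first sum in (13) is at least 1, so it absorbs this cost.

Every other bad batch has size $2s$ and satisfies (12). Since $\Delta_a/2\le\Delta_a-\Delta_{\min}/2$, its charge obeys

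$$
2s\Delta_a\le8s\beta_{s,k}+4sZ_{s,i,k}+4s\big(Z^*_{s^*,k^*}-\Delta_{\min}/2\big)_+ .
$$

Each batch $(s,i)$ has at most one successor. The first term is at most $Ch(s,i)$, because $k\le\log_2(n/(is))$. Bound the second by $4s\sum_kZ_{s,i,k}$. By (10), its conditional expectation at the opening of $(s,i)$ is at most $Cs^{1/p}\le Ch(s,i)$.

For the third term, fix $(s^*,k^*)$. All rounds that use this pair satisfy $t<i^*(s^*)s^*2^{k^*+1}$. By (2), the batches opened in them have total size at most $i^*(s^*)s^*2^{k^*+2}$. Thus the third terms sum to at most

$$
\sum_s\sum_{k\ge0}2^{k+3}s\,i^*(s)\big(Z^*_{s,k}-\Delta_{\min}/2\big)_+,
$$

where $s$ ranges over the sizes opened by optimal arms by round $n$. By (10) and $\sum_k2^ke^{-2k}<\infty$, the expectation is at most

$$
C\sum_{s\le n}s^{1/p}e^{-\Delta_{\min}s^\alpha/8}\,\big(1+\mathbb E\,\#\{\text{bad batches of size }s\text{ opened by round }n\}\big).
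$$

This is covered by the two sums in (13). ∎

### D.2 Gap-Independent Bound

The second sum in (13) is at most $Cn^{1/p}$. For the first, let $N_s$ count all batches of size $s$ opened by round $n$, and set

$$
m=n/K,\qquad y_s=s/m,\qquad w_s=sN_s/(2n).
$$

By (2) and $N_s\le K$, we have $\sum_sw_s\le1$ and $w_s\le\min\{1,y_s\}$.

If $N_s\ge1$, the average of $\ln(n/(is))$ over $i\le N_s$ is at most $1+\ln(1/w_s)$. Jensen's inequality and (1) give

$$
\sum_{i\le N_s}h(s,i)\le2n\Big(\frac{d(m)}m\Big)^\alpha w_s\Big(\frac{2+|\ln y_s|+\ln(1/w_s)}{y_s}\Big)^\alpha .
$$

Now $x^\alpha\le1+\sqrt x$, and $w\mapsto w\sqrt{A+\ln(1/w)}$ increases on $(0,1]$ for $A\ge2$. Summing over $s$ therefore gives at most

$$
2n\Big(\frac{d(m)}m\Big)^\alpha\Big[1+\sum_s\min\{y_s^{1/2},y_s^{-1/2}\}\sqrt{2+2|\ln y_s|}\Big].
$$

The $y_s$ form a geometric progression of ratio 2, so the bracket is universally bounded. This proves (4).

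### D.3 Gap-Dependent Bound

Fix a suboptimal arm $a$. Write $u=u_a\ge1$ and $\ell=d(\min\{u,n\})+\ln_+(n/u)$. For $s\le n$ and $y=s/(u\ell)$, (1) implies

$$
d(s)+\ln(n/s)\le\ell+|\ln(s/u)|\le\ell(2+|\ln y|).
$$

Since $u^{-\alpha}=\Delta_a/2$,

$$
h(s,i)\le\frac{\Delta_as}2\Big(\frac{2+|\ln y|}y\Big)^\alpha .
$$

Choose $y_p$, depending only on $p$, so that $C_0((2+|\ln y|)/y)^\alpha\le1/2$ for all $y\ge y_p$. By (2), the batches of $a$ with $y\ge y_p$ contribute at most $\Delta_a\mathbb ET_a(n)/2$ to (13). The remaining batches contribute at most

$$
C\Delta_au\ell\sum_{s:\,y<y_p}y^{1/p}(2+|\ln y|)^\alpha\le C_p\Delta_au\ell .
$$

The second sum in (13) is at most $C_p\Delta_{\min}^{-1/(p-1)}$, by the substitution $x=\Delta_{\min}s^\alpha$. Sum over arms and move $\mathcal R_n/2$ to the left side. This proves (5).

### D.4 Asymptotic Bound

Constants in this subsection may depend on the instance. The class $\mathcal H$ is $W_1$-compact, because it is closed, tight and uniformly integrable. We also use the joint lower semicontinuity of KL under weak convergence.

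For a closed set $\mathcal V\subseteq\mathcal H$, define

$$
J_{a,N}(\mathcal V)=\inf_{\mu\in\mathcal V}\mathrm{KL}(\Gamma_N\bar\mu_{a,N}\|\Gamma_N\mu)-\frac{(2g_N^2+3)\ln(N+1)}N .
$$

If $\mathcal C_a(t)$ meets $\mathcal V$, then $NJ_{a,N}(\mathcal V)\le f(t)$ for $N=T_a(t-1)$.

**Step 1: if $I<\inf_{\mu\in\mathcal V}\mathrm{KL}(\mu_a\|\mu)$, then $\mathbb P(J_{a,N}(\mathcal V)\le I)$ decays exponentially in $N$.**

Choose $I'$ strictly between these two values. There is $\eta>0$ such that $\mathrm{KL}(P\|Q)>I'$ whenever $P$ is within Lévy distance $\eta$ of $\mu_a$ and $Q$ is within $W_1$ distance $\eta$ of $\mathcal V$. Otherwise, compactness and lower semicontinuity would give $\mu\in\mathcal V$ with $\mathrm{KL}(\mu_a\|\mu)\le I'$.

Uniformly over $\mathcal H$, we have $W_1(\Gamma_N\mu,\mu)\le g_N^{-1}+g_N^{1-p}\to0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\Gamma_N\bar\mu_{a,N}$ is within Lévy distance $\eta/2$ of $\Gamma_N\mu_a$, except with probability $2e^{-N\eta^2/2}$. The subtracted term in $J_{a,N}$ tends to zero, which proves the claim.

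**Step 2: the most frequently pulled arm is usually optimal.**

Let $E_t$ be the event that a most frequently pulled arm in the first $t-1$ rounds is suboptimal. We show that $\sum_t\mathbb P(E_t)<\infty$.

For large $t$, such an arm has opened a batch of size $2s\ge t/(4K)$ in some round $t'\in[t/(4K),t]$. The event $G_{t'}$ holds outside $G^c_{\lceil t/(4K)\rceil}$, whose probabilities are summable by (11).

On $G_{t'}$, apply (12). Since $s\ge t/(8K)$, we have $2\beta_{s,k}<\Delta_{\min}/3$ for large $t$. Thus $Z_{s,i,k}$ or $Z^*_{s^*,k^*}$ exceeds $\Delta_{\min}/3$. Moreover, $2^{k^*}>t/(8K^2s^*)$. By (10) and a union bound, these two possibilities have total probability at most

$$
CK\sum_{s\ge t/(8K)}e^{-\Delta_{\min}s^\alpha/12}+C\sum_s\Big(\frac{K^2s}t\Big)^2e^{-\Delta_{\min}s^\alpha/12}=O(t^{-2}).
$$

**Step 3: counting pulls.**

Fix a suboptimal arm $a$. Compactness and lower semicontinuity give $I_a(\rho_*)>0$. For any $0<I<I_a(\rho_*)$, they also give $\eta>0$ such that $\mathcal V=\{\mu\in\mathcal H:\rho(\mu)\le\rho_*+2\eta\}$ satisfies the hypothesis of Step 1.

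The divergence from each optimal law to the closed set $\{\mu\in\mathcal H:\rho(\mu)\ge\rho_*+\eta\}$ is positive. Outside $E_t$, some optimal arm $b$ has at least $t/(2K)$ observations. By Step 1 and $f(t)=o(t)$, it then satisfies $\sup_{\mathcal C_b(t)}\rho\le\rho_*+\eta$, except with probability exponentially small in $t$.

Hence, outside events with summable probabilities, including $G_t^c$, arm $a$ can be active only if $\mathcal C_a(t)$ meets $\mathcal V$. Each value of $T_a(t-1)$ occurs at no more than one pull of $a$. Therefore

$$
\mathbb ET_a(n)\le\frac{f(n)}I+\sum_{N\ge1}\mathbb P(J_{a,N}(\mathcal V)\le I)+O(1)=\frac{f(n)}I+O(1).
$$

Since $f(n)/\ln n\to1$, letting $I\uparrow I_a(\rho_*)$ proves (6). ∎

## E Proof of Corollary 6.7

For each arm $a$, choose $a^\circ$ with $\rho_j(\mu_{a^\circ})\le\rho_j(\mu_a)-\Delta_a^{\rm P}$ for all $j$.

**Part 1.** Either scalarization is $\kappa$-Lipschitz, and comparison with $a^\circ$ shows that its gaps satisfy $\Delta_a\ge\Delta_a^{\rm P}$. Thus $\mathcal R_n^{\rm P}\le\mathcal R_n$, and (4) applies. Both scalarizations preserve monotonicity and convexity, so Lemma 3.3 gives the claim for $d\equiv1$. For the lower bound, let every $\rho_j$ be $\kappa/2$ times the risk measure of Theorem 6.3.

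**Part 2.** Suppose $\Delta_a^{\rm P}>0$. Apply the $W_1$ form of Theorem 4.2 to $a$ and $a^\circ$, at every sample size below $t$. Except with probability $2te^{-\lambda}\le2e^{-4}t^{-3}$, their confidence intervals hold for all $r$ risks simultaneously.

On this event, the LCB vector of $a^\circ$ strictly dominates that of $a$ as soon as twice the width of $a$ is below $\Delta_a^{\rm P}$. Hence

$$
\mathbb ET_a(n)\le4\ln(en)\big(32\kappa\sigma/\Delta_a^{\rm P}\big)^{p/(p-1)}+2 .
$$

Multiply by $\Delta_a^{\rm P}$, use $\Delta_a^{\rm P}\le2\kappa\sigma$ to absorb the last term, and sum over $a$. ∎
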